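# Fast Rates for (Regularized) Wasserstein Distributionally Robust Models with Arbitrary Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ samples and a general class of complexity $p$, the known guarantees for Wasserstein distributionally robust models have order $\sqrt{p/n}$. This is also the rate of ordinary learning, where it cannot be improved without a curvature or margin assumption. We show that robust learning is statistically easier, because robustness itself creates curvature. For arbitrary bounded losses, and data that are a smooth image of a log-concave law, the excess robust risk has order $\lambda p/n$, where $\lambda$ is the transport penalty. For Lipschitz losses and a ball of radius $\rho$, this gives $p/(n\rho)$ at most radii, up to logarithms. At a prescribed radius one term of order $n^{-1/2}$ remains, but it does not depend on $p$. The constants do not depend on the dimension, and matching lower bounds hold. With entropic regularization, fast rates hold at every radius and for every compactly supported distribution.

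## 1 Introduction

### 1.1 Learning rates and Wasserstein distributionally robust models

Let $\mathcal F$ be a class of losses, $P$ a distribution on $\mathbb R^d$, and $\hat P_n$ the empirical distribution of $n$ independent samples. We write $Pf=\mathbb E_{\xi\sim P}[f(\xi)]$. For a class with $p$ parameters, the minimizer of $\hat P_nf$ has excess risk of order $\sqrt{p/n}$. For general bounded losses no method has a better rate, even with Gaussian data. Rates of order $p/n$ are classically obtained from a Bernstein condition (Bartlett and Mendelson, 2006), which comes from a strongly convex loss or from low noise.

Wasserstein distributionally robust optimization (WDRO) minimizes instead the largest expected loss $\hat{\mathcal R}_{\rho^2}(f)$ over a Wasserstein ball of radius $\rho$ around $\hat P_n$ (Mohajerin Esfahani and Kuhn, 2018). Let $\mathcal R_{\rho^2}(f)$ be the same quantity around $P$. For smooth nondegenerate classes and radii between $\rho_n\asymp\sqrt{p/n}$ and a critical value, Azizian, Iutzeler and Malick (2023a) show that, with high probability,

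$$\mathcal R_{\rho(\rho-\rho_n)}(f)\le\hat{\mathcal R}_{\rho^2}(f)\le\mathcal R_{\rho(\rho+\rho_n)}(f)\qquad\text{for all }f\in\mathcal F.\tag{1}$$

The radius can therefore be taken well above $\rho_n$, to protect against distribution shifts. One then wants to know how far the trained model is from the most robust model of the class. Inequality (1) bounds this *excess robust risk* by $\sqrt{p/n}$ again. We show that the true rate is faster as soon as $\rho\gg\rho_n$.

### 1.2 Contributions and related works

Our results need no smoothness, curvature or nondegeneracy of the losses, and no critical radius.

- **Fast rates.** Under a geometric assumption on $P$, the excess robust risk has order $\lambda p/n$ for a penalty $\lambda$. For Lipschitz losses it has order $p/(n\rho)$ at most radii. Both statements are up to logarithms. The usual WDRO minimizer achieves this on convex problems, and a mixture of two models achieves it in general.
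- **Exact guarantees.** For the trained model of a nondegenerate problem, the margin $\rho\sqrt{p/n}$ in (1) improves to $\rho/\sqrt n+p/n$, up to logarithms.
- **Optimality.** We prove matching lower bounds for finite classes. The minimax rate turns from slow to fast at the scale $\rho_n$ of (1).
- **Regularization.** For regularized WDRO, fast rates require only that $P$ has bounded support.

The finite-sample bounds known to us for general loss classes have order $n^{-1/2}$ at best (Lee and Raginsky, 2018; Sinha et al., 2018; An and Gao, 2021; Gao, 2023; Azizian et al., 2023a; Le and Malick, 2025; Birrell and Shen, 2026). Under the entropy assumption of Le and Malick (2025), our fast rates are $o(n^{-1/2})$. Linear models foreshadow the phenomenon. Blanchet, Murthy and Zhang (2022) show that robustness gives strong convexity for affine rules with smooth convex losses, and norm-regularized linear prediction has fast rates (Sridharan et al., 2008).

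Our main tool comes from the stability theory of optimal transport. Delalande and Mérigot (2023) derived strong convexity of the Kantorovich functional from the Brascamp–Lieb inequality. Delalande (2022) and Chizat et al. (2024) used the Prékopa–Leindler inequality in the entropic case; see also Letrouit and Mérigot (2024) and Letrouit and Manole (2026). Related inequalities yield rates for estimating transport maps and potentials (Hütter and Rigollet, 2021; Rigollet and Stromme, 2025). We prove a version with no dependence on dimension or diameter, allowing two different dual multipliers, and show that it is a Bernstein condition for WDRO.

Our estimator combines $Q$-aggregation (Lecué and Rigollet, 2014) with the use of midpoints (Audibert, 2007; Mendelson, 2019). In a similar spirit, Bousquet and Zhivotovskiy (2021) remove margin assumptions by allowing abstention.

Section 2 describes the setting, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendices.

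## 2 Setup and Assumptions

Throughout, $n\ge3$, and $C,c_0>0$ denote universal constants whose values may change.

### 2.1 Wasserstein distributionally robust risk functions

Let $c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2$ and let $W_2^2$ be the associated transport cost. The *constrained* robust risk, with squared radius $r>0$, and the *penalized* robust risk of Sinha et al. (2018) are

$$\mathcal R_r(f)=\sup\{Qf:W_2^2(P,Q)\le r\},\qquad\mathcal L_\lambda(f)=\sup_Q\{Qf-\lambda W_2^2(P,Q)\}.$$

Define the dual generator $\phi_{f,\lambda}(\xi)=\sup_\zeta\{f(\zeta)-\lambda c(\xi,\zeta)\}$. For bounded Borel $f$, strong duality (Blanchet and Murthy, 2019; Zhang et al., 2025) gives

$$\mathcal L_\lambda(f)=P\phi_{f,\lambda},\qquad\mathcal R_r(f)=\inf_{\lambda\ge0}\{\lambda r+P\phi_{f,\lambda}\}.\tag{2}$$

A hat indicates that $P$ is replaced by $\hat P_n$.

We work on $\mathbb R^d$. A closed convex sample space $\Xi$ is covered by composing the losses with the projection onto $\Xi$, which leaves these risks unchanged.

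### 2.2 Regularized versions

Regularized WDRO (Wang et al., 2021; Azizian et al., 2023b) subtracts $\varepsilon$ times the Kullback–Leibler divergence from the transport plan to a reference plan. We take the reference conditionals to be the untruncated Gaussians $N(\xi,\sigma^2I)$. We define $\mathcal L^\varepsilon_\lambda$ and $\mathcal R^\varepsilon_r$ by the dual formulas (2), with

$$\phi_{f,\lambda}(\xi)=\varepsilon\log\mathbb E_{\zeta\sim N(\xi,\sigma^2I)}\exp\Big(\frac{f(\zeta)-\lambda c(\xi,\zeta)}\varepsilon\Big).$$

The standard case is denoted by $\varepsilon=0$.

### 2.3 Blanket assumptions

**Assumption 1 (On the function class).** $\mathcal F$ is a set of Borel functions $\mathbb R^d\to[0,B]$ that is compact for $\|\cdot\|_\infty$. Its covering numbers $N(t)$ satisfy $\int_0^B\sqrt{\log N(t)}\,dt<\infty$.

Let $G\in(0,\infty]$ be a common Lipschitz constant of the losses; $G=\infty$ is allowed. In the constrained problem we fix $\rho>0$, consider $r\in[\rho^2,2\rho^2]$, and set

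$$\bar\lambda=2\min(B/\rho^2,\;G/\rho).$$

**Assumption 2 (On the regularization).** In the constrained problem with $\varepsilon>0$, we have $d\sigma^2\le\rho^2$ and $\varepsilon/\sigma^2\le\bar\lambda$.

This allows $\varepsilon$ and $\sigma$ to be proportional to $\rho$, as in Azizian et al. (2023a).

Our rates are expressed through

$$\Delta_n(K,\delta)=\inf_{\gamma>0}\Big\{\frac{KH(\gamma)}n+\frac1{\sqrt n}\int_0^\gamma\sqrt{H(t)}\,dt\Big\},\qquad H(t)=\log\frac{eN(t)}\delta.$$

For $M$ losses, $\Delta_n(K,\delta)\le K\log(eM/\delta)/n$. For fixed $K$ and $\delta$, Assumption 1 always gives $\Delta_n(K,\delta/n)=o(n^{-1/2})$. To see this, take $\gamma=n^{-1/4}$ and use $\gamma\sqrt{\log N(\gamma)}\le\int_0^\gamma\sqrt{\log N}\to0$.

### 2.4 The estimator

We treat both problems together. In the penalized problem, set $I=\{\lambda\}$ and $r=0$. In the constrained problem, set $I=[\bar\lambda/n,\bar\lambda]$. For a pair $a=(f,\lambda)$, let

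$$J(a)=\lambda r+P\phi_a,\qquad\hat J(a)=\lambda r+\hat P_n\phi_a.$$

Let $\hat a_1,\hat a_2\in\mathcal A:=\mathcal F\times I$ minimize, up to an error $4B/n$, the criterion

$$\hat{\mathcal C}(a_1,a_2)=\tfrac38\hat J(a_1)+\tfrac38\hat J(a_2)+\tfrac14\hat J\big(\tfrac{a_1+a_2}2\big).\tag{3}$$

The estimator and its certificate are

$$(\hat f,\hat\lambda)=\tfrac12(\hat a_1+\hat a_2),\qquad\hat V=\hat{\mathcal C}(\hat a_1,\hat a_2)-4B/n.$$

Thus $\hat f$ is the expected loss of a fair random choice between two models, made after the test distribution is fixed.

Call $\mathcal F$ *convex* if for all $f,f'\in\mathcal F$ some $f''\in\mathcal F$ satisfies $f''\le(f+f')/2$. This holds when the loss is convex in a parameter ranging over a convex set. **For a convex class, every usual WDRO minimizer is a valid $\hat f$**, and $\hat V$ is then at most its empirical robust risk (Lemma A.3).

## 3 Main results and discussions

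### 3.1 Fast rates for WDRO models

In this section $\varepsilon=0$, and we need one assumption on $P$. A law $\nu$ has Poincaré constant at most $1$ if $\operatorname{Var}_\nu h\le\nu\|\nabla h\|^2$ for all smooth $h$.

**Assumption 3 (On the distribution).** $P$ is the image of a law $\nu'$ under a map $T:\mathbb R^k\to\mathbb R^d$ such that:

1. $T$ and its Jacobian are $s$-Lipschitz;
2. $\alpha\nu\le\nu'\le\kappa\alpha\nu$ for some $\alpha>0$ and some log-concave probability density $\nu$ with Poincaré constant at most $1$.

Every log-concave $P$ qualifies, with $\kappa=1$ and $s^2$ its Poincaré constant. Bounded perturbations qualify too, as do data generated smoothly on a lower-dimensional set. The estimator uses neither $s$ nor $\kappa$.

**Theorem 3.1 (Penalized problem).** *Under Assumption 3, for all $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal L_\lambda(\hat f)-\min_{\mathcal F}\mathcal L_\lambda\le C\,\Delta_n\big(\kappa(B+\lambda s^2),\delta\big).$$

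For $M$ arbitrary bounded losses, the bound is $C\kappa(B+\lambda s^2)\log(eM/\delta)/n$. A smaller $\lambda$ means a stronger adversary, and it gives a better rate.

**Theorem 3.2 (Constrained problem).** *Under Assumption 3, let $K=\kappa(B+\bar\lambda s^2)$ and $\delta,\eta\in(0,1)$.*

*(a) For every $r\in[\rho^2,2\rho^2]$ outside a deterministic set of Lebesgue measure at most $\eta\rho^2$, with probability at least $1-\delta$,*

$$\mathcal R_r(\hat f)-\min_{\mathcal F}\mathcal R_r\le C\,\Delta_n\Big(\frac{K\log n}\eta,\frac\delta n\Big).$$

*(b) For every $r\in[\rho^2,2\rho^2]$, with probability at least $1-\delta$,*

$$\mathcal R_r(\hat f)-\min_{\mathcal F}\mathcal R_r\le CE_n,\qquad E_n=B\sqrt{\frac{\log(e\log(n)/\delta)}n}+\Delta_n\Big(K,\frac\delta n\Big),$$

*and*

$$\hat V\ge\mathcal R_{r'}(\hat f)\qquad\text{for all }0<r'\le r-CE_n/\hat\lambda.\tag{4}$$

The exceptional set in (a) does not depend on the sample, so a uniformly drawn $r$ avoids it with probability at least $1-\eta$. In (b), the slow term does not involve the class. Up to the iterated logarithm, it is the error made in evaluating a single fixed model.

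Inequality (4) is an exact guarantee: $\hat V\ge Q\hat f$ whenever $W_2^2(P,Q)\le r'$. The multiplier $\hat\lambda$ is observed. Suppose it has order $1/\rho$, as Azizian et al. (2023a) prove for their nondegenerate classes. For Lipschitz losses with $p$ parameters, the loss in squared radius is then $\rho/\sqrt n+p/n$ up to logarithms, compared with $\rho\sqrt{p/n}$ in (1). Unlike (1), this guarantee concerns the trained model only.

The next result shows that these rates are optimal.

**Theorem 3.3 (Lower bounds).** *Let $M\ge16$ and $\tau=\sqrt{\log(M)/n}\le1$. Let $\rho\le s$, $G\ge B/s$ and $\lambda s^2\ge B$. In each case below there is a class of at most $M$ $G$-Lipschitz losses with values in $[0,B]$, on some $\mathbb R^d$, with the following property. Every estimator with values in the convex hull of the class has at least the stated expected excess risk, for some Gaussian $P$ with covariance at most $s^2I$.*

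*(a) For $\mathcal L_\lambda$, the bound is $c_0\min(B\tau,\lambda s^2\tau^2)$. For estimators with values in the class itself, it is $c_0B\tau$.*

*(b) For $\mathcal R_r$, the bound is $c_0\min(B\tau,\bar\lambda s^2\tau^2)$, with the same class for all $r\in[\rho^2,2\rho^2]$.*

*(c) For $\mathcal R_r$ at a prescribed $r\in[\rho^2,2\rho^2]$, the bound is $c_0B/\sqrt n$.*

Together with Theorem 3.1 and the usual uniform bound $CB\tau$, part (a) determines the penalized minimax rate up to constants. It also shows that mixing is necessary for nonconvex classes.

Take for instance $B=G=s=1$. At a prescribed radius $\rho\le1$, the minimax rate is, up to factors logarithmic in $n$,

$$\frac1{\sqrt n}+\min\Big(\sqrt{\frac{\log M}n},\;\frac{\log M}{n\rho}\Big).$$

The transition occurs at $\rho\asymp\sqrt{\log(M)/n}$, the scale of the smallest radius in (1).

**Remark 3.4 (Role of the distribution and of the cost).** Assumption 3 cannot simply be dropped. On $\mathbb R$, take $f_1=B\mathbf 1_{\xi>0}$, $f_2=B-f_1$, and $P$ supported on $\pm\sqrt{2B/\lambda}$. Crossing the origin never pays, so $\mathcal L_\lambda(f)=Pf$ for every mixture $f$. Learning amounts to guessing the sign of a coin's bias, and the rate is $B/\sqrt n$.

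The cost matters too. With the cost $\|\xi-\zeta\|$ and $\lambda\ge G$, one has $\phi_{f,\lambda}=f$, and nothing is gained.

### 3.2 Regularized WDRO models

Regularization preserves the results above. It also removes both the geometric assumption and the exceptional radii.

**Theorem 3.5.** *Let $\varepsilon>0$.*

*(a) Under Assumption 3, Theorems 3.1 and 3.2 hold for $\mathcal L^\varepsilon_\lambda$ and $\mathcal R^\varepsilon_r$, with $\lambda+\varepsilon/\sigma^2$ in place of $\lambda$ in the bound of Theorem 3.1.*

*(b) Let $P$ be any distribution whose support has diameter at most $D$. For every $r\in[\rho^2,2\rho^2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R^\varepsilon_r(\hat f)-\min_{\mathcal F}\mathcal R^\varepsilon_r\le C\,\Delta_n(K_\varepsilon,\delta/n),\qquad K_\varepsilon=\varepsilon\,e^{(2B+\bar\lambda D^2)/\varepsilon}.$$

For fixed parameters, the rate in (b) is $o(n^{-1/2})$ for every class satisfying Assumption 1, and $O(p\log(n)/n)$ for parametric classes. The constant $K_\varepsilon$ is very large for small $\varepsilon$, whereas the constants in (a) are uniform.

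### 3.3 Idea of the proofs

**The Jensen gap.** The generator is convex in $a=(f,\lambda)$, so

$$\Gamma_{a,a'}=\tfrac12\phi_a+\tfrac12\phi_{a'}-\phi_{(a+a')/2}\ge0.$$

This is what the adversary loses by having to attack two models with one perturbation. For $\varepsilon=0$ and $\lambda'\le\lambda$, our central inequality is

$$\operatorname{Var}_P\Big(\phi_{a'}-\frac{\lambda'}\lambda\phi_a\Big)\le360\,\kappa(B+\lambda's^2)\,P\Gamma_{a,a'}.\tag{5}$$

When $\lambda=\lambda'$, it says that either two models are easy to compare from data, or their mixture is substantially more robust than they are on average. In ordinary learning the gap vanishes, because the risk is linear in $f$.

**Sketch of proof.** The function $\phi_{f,\lambda}(\xi)+\frac\lambda2\|\xi\|^2$ is jointly convex in $(f,\xi)$, however irregular $f$ is. The Prékopa–Leindler inequality turns this into (5) (Appendix B). Criterion (3) rewards large gaps, so the gap absorbs the sampling noise (Appendix C).

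When the multiplier is also optimized, (5) misses one direction, namely the rescaling of $(f,\lambda)$. This direction costs $n^{-1/2}$ at worst. At most radii it is controlled by concavity of the optimal value in $r$ (Appendix D).

## 4 Examples: parametric models

Let $\mathcal F=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact with diameter $R$ and $f$ is $L$-Lipschitz in $\theta$. Then $N(t)\le(1+2LR/t)^p$. For $K\ge B$, the choice $\gamma=B/n$ gives

$$\Delta_n(K,\delta)\le CK\,\frac{p\log(e+nLR/B)+\log(1/\delta)}n.$$

**Example 4.1 (Support vector machines).** Put $\xi=-yx$ and $f(\theta,\xi)=(1+\langle\theta,\xi\rangle)_+$, with $\Theta$ convex and $\Xi$ a centered ball. Let $x$ have a symmetric log-concave density on $\Xi$, and suppose $q\le\mathbb P(y=1\mid x)\le1-q$.

The density of $\xi$ lies between $2q$ and $2$ times that of $x$, so Assumption 3 holds with $\kappa=1/q$. The usual WDRO minimizer therefore has a fast rate, although the loss is piecewise linear and the labels may be pure noise.

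**Example 4.2 (Neural networks).** Let $y=m(x)+u$, where $x$ and $u$ are independent and log-concave, $x$ is bounded, and $m$ and $\nabla m$ are Lipschitz. Then $\xi=(x,y)$ satisfies Assumption 3.

Take a bounded Lipschitz loss of a ReLU network with $p$ bounded weights, on a bounded convex input domain. Two networks that jointly minimize (3) have excess robust risk of order $p/(n\rho)$ at most radii, up to logarithms. The model need not be well specified.

**Example 4.3 (Nonparametric classes).** If $\log N(t)\le(B/t)^\beta$ with $0<\beta<2$, then $\Delta_n(K,\delta/n)=O(n^{-2/(2+\beta)})$ for fixed $K$ and $\delta$. This is the usual rate for least squares, obtained here for an arbitrary bounded loss.

## 5 Conclusion and perspectives

Quadratic Wasserstein robustness supplies the curvature that fast rates otherwise assume. Above the radius needed for exact generalization, more robustness makes the optimal model easier to learn.

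Several questions remain. We do not characterize the distributions that satisfy (5), and we have not optimized $K_\varepsilon$ or the logarithms in Theorem 3.2. Sup-norm entropy excludes most infinite classes of discontinuous losses. Finally, the results are statistical: for nonconvex classes, minimizing (3) may be computationally hard.

# Appendices

Appendix A collects properties of the generator. Appendix B proves the curvature inequalities, and Appendix C converts them into rates. Appendices D and E prove the upper and lower bounds. Appendix F contains a concentration lemma. Appendices A to D treat $\varepsilon=0$ and $\varepsilon>0$ together, and omit the superscript $\varepsilon$.

## A Preliminaries

Write $\operatorname{osc}h=\sup h-\inf h$.

- If $\varepsilon=0$, set $\omega=\sigma=0$ and $S[h]=\sup h$.
- If $\varepsilon>0$, set $\omega=\varepsilon/\sigma^2$ and $S[h]=\varepsilon\log\big((2\pi\sigma^2)^{-d/2}\int e^{h/\varepsilon}\big)$.

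In both cases $S$ is monotone, convex, and commutes with adding constants.

To $a=(f,\lambda)$ we associate $\Lambda=\lambda+\omega$, and to $a'$ we associate $\Lambda'$. In Appendices A and B, $f$ and $f'$ are any Borel functions with values in $[0,B]$, unless stated otherwise. We have

$$\phi_a(\xi)=S[f-\Lambda c(\xi,\cdot)],\qquad U_a(\xi):=\phi_a(\xi)+\tfrac\Lambda2\|\xi\|^2=S\big[f-\tfrac\Lambda2\|\cdot\|^2+\Lambda\langle\xi,\cdot\rangle\big].\tag{6}$$

**Lemma A.1.** *The generator $\phi_a$ is convex in $a$, nondecreasing in $f$, and nonincreasing in $\lambda$. The function $U_a$ is convex, and $\operatorname{osc}\phi_a\le B$. In the constrained problem, or when $\lambda=\lambda'$,*

$$\|\phi_a-\phi_{a'}\|_\infty\le\|f-f'\|_\infty+4B\,|\log(\Lambda/\Lambda')|.\tag{7}$$

*Proof.* Convexity, monotonicity and the Lipschitz bound in $f$ follow from (6).

The function $\phi_{0,\lambda}$ is constant: it equals $0$ if $\varepsilon=0$, and $-\frac{\varepsilon d}2\log(\Lambda/\omega)$ otherwise. Since $\phi_{0,\lambda}\le\phi_a\le\phi_{0,\lambda}+B$, the oscillation is at most $B$.

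Formula (6) defines a convex nonincreasing function of $\Lambda\in(0,\infty)$. By the same bounds, it decreases by at most $B+\varepsilon d/2$ between $\Lambda/2$ and $\Lambda$. Its slope at $\Lambda$ is thus at most $(2B+\varepsilon d)/\Lambda$ in absolute value. Finally, Assumption 2 gives $\varepsilon d\le\bar\lambda\rho^2\le2B$. ∎

**Lemma A.2.** *In the constrained problem, for $f\in\mathcal F$, the map $\lambda\mapsto\lambda r+\phi_{f,\lambda}(\xi)$ is nondecreasing on $[\bar\lambda,\infty)$. Moreover,*

$$\mathcal R_r(f)\le\min_{\lambda\in I}J(f,\lambda)\le\mathcal R_r(f)+4B/n,$$

*and the same holds with hats.*

*Proof.* We have $\phi_{f,\lambda}\ge-\lambda d\sigma^2/2$, by Jensen's inequality when $\varepsilon>0$. The convex map in question is therefore at least $B$ at $\lambda=2B/\rho^2$, and it is at most $B$ at $0$. So it is nondecreasing beyond $2B/\rho^2$.

Now let $G<\infty$ and $\lambda\ge2G/\rho$. It suffices to show that $\phi_{f,\lambda}(\xi)$ decreases in $\lambda$ at rate at most $\rho^2$.

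If $\varepsilon=0$, any maximizer $\zeta$ satisfies $\lambda\|\zeta-\xi\|\le G$. Hence $c(\xi,\zeta)\le\rho^2$, which gives the claim.

If $\varepsilon>0$, the rate is $m/2$, where $m=\mathbb E\|\zeta-\xi\|^2$ under the density proportional to $e^{(f-\Lambda c(\xi,\cdot))/\varepsilon}$. Integration by parts gives $\Lambda m=\varepsilon d+\mathbb E\langle\nabla f(\zeta),\zeta-\xi\rangle$. Thus $m\le\rho^2+\rho\sqrt m/2$, which forces $m\le2\rho^2$.

For the last statement, raising a multiplier from below $\bar\lambda/n$ to $\bar\lambda/n$ increases $J$ and $\hat J$ by at most $r\bar\lambda/n\le4B/n$. ∎

**Lemma A.3.** *Let $\mathcal F$ be convex, let $f$ minimize the empirical robust risk with value $v$, and let $\lambda$ minimize $\hat J(f,\cdot)$ on $I$. Then $\hat a_1=\hat a_2=(f,\lambda)$ minimizes (3) up to $4B/n$, and $\hat V\le v$.*

*Proof.* By convexity of $\hat J$ and of $\mathcal F$, every pair satisfies $\hat{\mathcal C}(a_1,a_2)\ge\hat J(\frac{a_1+a_2}2)\ge v$. For the proposed pair, $\hat{\mathcal C}=\hat J(f,\lambda)\le v+4B/n$, by Lemma A.2 in the constrained case. ∎

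## B Curvature of the dual generator

### B.1 A variance inequality

We use two classical facts (see Brascamp and Lieb, 1976).

- *Prékopa–Leindler.* If nonnegative measurable functions on $\mathbb R^k$ satisfy $F(\frac{z+z'}2)\ge\sqrt{F_0(z)F_1(z')}$ for all $z,z'$, then $\int F\ge(\int F_0\int F_1)^{1/2}$.
- *Brascamp–Lieb.* A probability density $e^{-V}$ with $V-\frac12\|\cdot\|^2$ convex has covariance at most $I$.

**Lemma B.1.** *Let $\nu'$ be as in Assumption 3, and let $b>0$, $A\ge0$. Let $u_0,u_1:\mathbb R^k\to[0,b]$ and $w\ge0$ be measurable, with*

$$w\big(\tfrac{z+z'}2\big)\le u_0(z)+u_1(z')+\tfrac A4\|z-z'\|^2\qquad\text{for all }z,z'.$$

*Then $\operatorname{Var}_{\nu'}(u_0-u_1)\le12e^2\kappa\,(b+A)\,\nu'(u_0+u_1-w)$.*

*Proof.* Put $v=u_0-u_1$ and $h=u_0+u_1-w$. Taking $z=z'$ shows that $h\ge0$.

*Step 1: strongly log-concave laws.* Let $\mu=e^{-V}$ be a probability density with $V-\frac12\|\cdot\|^2$ convex, and let $\beta=1/(b+A)$. Set $p=e^{-\beta u_0/2}$ and $q=e^{-\beta u_1/2}$, which take values in $[e^{-1/2},1]$.

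We have $V(\frac{z+z'}2)\le\frac12V(z)+\frac12V(z')-\frac18\|z-z'\|^2$ and $\beta A\le1$. So Prékopa–Leindler applies to $F=e^{-\beta w/2-V}$, $F_0=p^2e^{-V}$ and $F_1=q^2e^{-V}$. It gives $\mu(e^{-\beta w/2})\ge\|p\|\|q\|$, with norms in $L^2(\mu)$.

Since $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$ and $p,q\le1$,

$$\frac\beta2\mu h\ge\|p\|\|q\|-\langle p,q\rangle\ge\frac{\|p\|^2\|q\|^2-\langle p,q\rangle^2}2=\frac14\iint\big(p(z)q(z')-p(z')q(z)\big)^2d\mu\,d\mu.$$

Both products are at least $e^{-1}$, and their logarithms differ by $\frac\beta2|v(z)-v(z')|$. The right side is therefore at least $\beta^2\operatorname{Var}_\mu(v)/(8e^2)$. Hence

$$\operatorname{Var}_\mu v\le4e^2(b+A)\,\mu h.\tag{8}$$

*Step 2: localization.* This step is a standard argument; compare Klartag (2023). Let $Z\sim\nu$, and let $Y$ be $Z$ plus an independent standard Gaussian vector. The conditional law $\nu_y\propto e^{-\|z-y\|^2/2}\nu$ is as in Step 1.

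The function $m(y)=\nu_yv$ has gradient $\operatorname{Cov}_{\nu_y}(v,z)$. By Cauchy–Schwarz and Brascamp–Lieb, $\|\nabla m(y)\|^2\le\operatorname{Var}_{\nu_y}v$. Poincaré constants are subadditive under convolution, so that of $Y$ is at most $2$. Using (8),

$$\operatorname{Var}_\nu v=\mathbb E\operatorname{Var}_{\nu_Y}v+\operatorname{Var}m(Y)\le3\,\mathbb E\operatorname{Var}_{\nu_Y}v\le12e^2(b+A)\,\nu h.$$

*Step 3: perturbation.* We conclude with $\operatorname{Var}_{\nu'}v\le\kappa\alpha\operatorname{Var}_\nu v$ and $\alpha\,\nu h\le\nu'h$. ∎

**Lemma B.2.** *Let $\psi_0,\psi_1:\mathbb R^d\to\mathbb R$ have oscillation at most $b$, with each $\psi_i+\frac12\|\cdot\|^2$ convex. Define*

$$W(x)=\inf_h\{\psi_0(x+h)+\psi_1(x-h)+\|h\|^2\}.$$

*Under Assumption 3, $\operatorname{Var}_P(\psi_0-\psi_1)\le180\,\kappa(b+s^2)\,P(\psi_0+\psi_1-W)$.*

*Proof.* Adding constants, we may assume $0\le\psi_i\le b$. If $x+y$ is a subgradient of $\psi_i+\frac12\|\cdot\|^2$ at $x$, then $\psi_i(x+y)\ge\psi_i(x)+\frac12\|y\|^2$. So $\|y\|\le\sqrt{2b}$, and $\psi_i$ is $\sqrt{2b}$-Lipschitz. It follows that $W$ is nonnegative and $2\sqrt{2b}$-Lipschitz.

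By Taylor's formula, $\|T(\frac{z+z'}2)-\frac{Tz+Tz'}2\|\le\frac s8\|z-z'\|^2$. Therefore

$$W\big(T(\tfrac{z+z'}2)\big)\le\psi_0(Tz)+\psi_1(Tz')+\tfrac14\big(s^2+s\sqrt{2b}\big)\|z-z'\|^2.$$

Apply Lemma B.1 with $u_i=\psi_i\circ T$, $w=W\circ T$ and $A=s^2+s\sqrt{2b}$. The claim follows from $b+A\le2(b+s^2)$ and $24e^2\le180$. ∎

**Proposition B.3.** *Under Assumption 3, if $0<\Lambda'\le\Lambda$, then*

$$\operatorname{Var}_P\Big(\phi_{a'}-\frac{\Lambda'}\Lambda\phi_a\Big)\le360\,\kappa(B+\Lambda's^2)\,P\Gamma_{a,a'},\tag{9}$$

$$\operatorname{Var}_P\phi_a\le180\,\kappa(B+\Lambda s^2)\,P(\phi_{f,\lambda}-\phi_{f,\lambda+\Lambda}).\tag{10}$$

*Proof.* Let $t=\Lambda'/\Lambda$, $\psi_0=\phi_a/\Lambda$ and $\psi_1=\phi_{a'}/\Lambda'$. For all $x,h$, we have $\Lambda(x+th)+\Lambda'(x-h)=(\Lambda+\Lambda')x$. By (6) and convexity of $S$,

$$2U_{(a+a')/2}(x)\le U_a(x+th)+U_{a'}(x-h).$$

Also $2\Gamma_{a,a'}=U_a+U_{a'}-2U_{(a+a')/2}$. Since $U_a$ is convex and $t\le1$, we obtain

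$$\begin{aligned}2\Gamma_{a,a'}(x)&\ge t\,[U_a(x)-U_a(x+h)]+U_{a'}(x)-U_{a'}(x-h)\\&=\Lambda'\big[\psi_0(x)+\psi_1(x)-\psi_0(x+h)-\psi_1(x-h)-\|h\|^2\big].\end{aligned}$$

Thus $2\Gamma_{a,a'}\ge\Lambda'(\psi_0+\psi_1-W)$. Lemma B.2 with $b=B/\Lambda'$ gives (9).

For (10), take $\psi_1=0$ and $b=B/\Lambda$. The inequality $c(x+h,\zeta)\le2c(x,\zeta)+\|h\|^2$ gives $\phi_a(x+h)+\Lambda\|h\|^2\ge\phi_{f,\lambda+\Lambda}(x)$. So $\Lambda W\ge\phi_{f,\lambda+\Lambda}$, and Lemma B.2 applies again. ∎

### B.2 Regularized case

**Proposition B.4.** *If $\varepsilon>0$ and the support of $P$ has diameter at most $D$, then*

$$\operatorname{Var}_P(\phi_{a'}-\phi_a)\le128\,\varepsilon\,e^{(2B+\Lambda D^2/4)/\varepsilon}\,P\Gamma_{a,a'}.$$

*Proof.* Let $v=\phi_{a'}-\phi_a$. Let $\pi_{a,\xi}$ be the probability density proportional to $e^{(f-\Lambda c(\xi,\cdot))/\varepsilon}$, and put $\ell_\xi=\log(\pi_{a',\xi}/\pi_{a,\xi})$. By (6),

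$$\varepsilon\ell_\xi=f'-f-(\Lambda'-\Lambda)c(\xi,\cdot)-v(\xi),\qquad\int\sqrt{\pi_{a,\xi}\pi_{a',\xi}}=e^{-\Gamma_{a,a'}(\xi)/\varepsilon}.$$

Since $x\ge1-e^{-x}$,

$$\Gamma_{a,a'}(\xi)\ge\frac\varepsilon2\int(e^{\ell_\xi/2}-1)^2\,\pi_{a,\xi}.\tag{11}$$

Fix distinct $\xi,\xi'$ in the support, and let $u=|v(\xi)-v(\xi')|\le2B$. Let $\mu$ be $e^{-B/\varepsilon}$ times the minimum of the densities of $N(\xi,\frac\varepsilon\Lambda I)$ and $N(\xi',\frac\varepsilon\Lambda I)$. Both $\pi_{a,\xi}$ and $\pi_{a,\xi'}$ dominate $\mu$. The inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ for probability densities shows that $\mu$ has mass at least $\frac12e^{-(B+\Lambda D^2/4)/\varepsilon}$.

The reflection exchanging $\xi$ and $\xi'$ preserves $\mu$ and changes the sign of $c(\xi,\cdot)-c(\xi',\cdot)$. Hence $|\ell_\xi-\ell_{\xi'}|\ge u/\varepsilon$ on a set carrying at least half the mass of $\mu$. At each point of this set, one of the two functions $\ell\in\{\ell_\xi,\ell_{\xi'}\}$ satisfies

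$$|e^{\ell/2}-1|\ge1-e^{-u/(4\varepsilon)}\ge\frac u{4\varepsilon}e^{-B/(2\varepsilon)}.$$

Adding (11) at $\xi$ and at $\xi'$ gives

$$\Gamma_{a,a'}(\xi)+\Gamma_{a,a'}(\xi')\ge\frac{u^2}{128\,\varepsilon}\,e^{-(2B+\Lambda D^2/4)/\varepsilon}.$$

It remains to integrate against $P\otimes P$. ∎

## C From curvature to fast rates

Let $a^*$ minimize $J$ on $\mathcal A$; it exists by compactness and (7). Write

$$\mathcal E(a)=J(a)-J(a^*),\qquad g(a,a')=P\Gamma_{a,a'},\qquad\hat g(a,a')=\hat P_n\Gamma_{a,a'},\qquad\hat a=(\hat f,\hat\lambda).$$

With this notation,

$$\hat{\mathcal C}(a,a')=\tfrac12\hat J(a)+\tfrac12\hat J(a')-\tfrac14\hat g(a,a').$$

Put $\delta'=\delta$ in the penalized problem and $\delta'=\delta/n$ in the constrained problem. Note that $\Delta_n(L,\delta')\ge L/n$. Multiplying $L$ by a constant, or halving $\delta$, changes $\Delta_n$ by at most a constant factor.

**Lemma C.1.** *Let $L\ge4B$. There is $u\in[4B/n,\,C\Delta_n(L,\delta')]$ such that, with probability at least $1-\delta$,*

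$$|(\hat P_n-P)h|\le\operatorname{Var}_P(h)/L+u\tag{12}$$

*for all $a,a'\in\mathcal A$ and each of the functions $h=\phi_a-\phi_{a'}$, $h=\Gamma_{a,a'}$, and, when $\Lambda\le2\Lambda'$, $h=\phi_a-\frac\Lambda{\Lambda'}\phi_{a'}$. On this event,*

$$|\hat g-g|\le g/2+u\quad\text{on }\mathcal A^2.\tag{13}$$

*Proof.* These functions have oscillation at most $3B$. Equip $\mathcal A$ with the distance $\|f-f'\|_\infty+B|\log(\Lambda/\Lambda')|$. By (7), each of the three families is $C$-Lipschitz in $(a,a')$ for the seminorm $\operatorname{osc}$.

The variable $\log\Lambda$ is constant in the penalized problem, and otherwise ranges over an interval of length at most $\log n$. So the entropy $\tilde H$ of Lemma F.1 satisfies, for a universal $C_1$,

$$\tilde H(C_1t)\le C\big(H(t)+\log_+\tfrac B{nt}\big),$$

where $H$ is defined with $\delta'$.

In the definition of $\Delta_n$ we may assume $\gamma\ge B/n$, since raising $\gamma$ to $B/n$ at most doubles the expression. Also $\int_0^\infty\sqrt{\log_+(B/(nt))}\,dt\le B/n$. Lemma F.1 at scale $C_1\gamma$ now gives (12).

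Finally, $\Gamma_{a,a'}$ is nonnegative with oscillation at most $2B$. Its variance is thus at most $2B\,g(a,a')$, which gives (13). ∎

**Proposition C.2.** *Suppose that, for some $L\ge B$,*

$$\operatorname{Var}_P(\phi_a-\phi_{a^*})\le L\,[g(a,a^*)+\mathcal E(a)]\qquad\text{for all }a\in\mathcal A.\tag{14}$$

*Then $\mathcal E(\hat a)\le C\Delta_n(L,\delta')$ with probability at least $1-\delta$.*

*Proof.* Work on the event of Lemma C.1, applied with $4L$. Let $E$ and $g_*$ be the averages over $i=1,2$ of $\mathcal E(\hat a_i)$ and $g(\hat a_i,a^*)$. Let $g_0=g(\hat a_1,\hat a_2)$. Hats denote the empirical versions; in particular, $\hat E$ is the average of $\hat J(\hat a_i)-\hat J(a^*)$.

Compare $\hat{\mathcal C}(\hat a_1,\hat a_2)$ with the average of the two values $\hat{\mathcal C}(\hat a_i,a^*)$. This gives $\hat E-\frac14\hat g_0\le\frac12\hat E-\frac14\hat g_*+u$, that is,

$$\hat E+\tfrac12\hat g_*\le\tfrac12\hat g_0+2u.$$

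By (12) and (14), $E\le\hat E+\frac14(g_*+E)+u$. Using (13) twice,

$$\tfrac34E\le\hat E+\tfrac12\hat g_*+\tfrac32u\le\tfrac12\hat g_0+\tfrac72u\le\tfrac34g_0+4u.$$

Hence $\mathcal E(\hat a)=E-g_0\le6u$. ∎

The next statement is deterministic and allows several reference points.

**Proposition C.3.** *Let $u\ge4B/n$ satisfy (13). Suppose that each $a\in\mathcal A$ has a reference $a^\circ\in\mathcal A$ such that*

$$J(a^\circ)\le J(a),\qquad|\hat J-J|(a^\circ)\le u,\qquad|\hat J-J|(a)\le\tfrac1{16}g(a,a^\circ)+u.$$

*Then $J(\hat a)-3u\le\hat{\mathcal C}(\hat a_1,\hat a_2)\le J(a^*)+2u$.*

*Proof.* Let $j$, $j_\circ$ and $g_\circ$ be the averages over $i=1,2$ of $J(\hat a_i)$, $J(\hat a_i^\circ)$ and $g(\hat a_i,\hat a_i^\circ)$. Let $g_0=g(\hat a_1,\hat a_2)$, and let hats denote the empirical versions.

Comparing with the two pairs $(\hat a_i,\hat a_i^\circ)$ gives

$$\hat g_\circ\le\hat g_0+2(\hat j_\circ-\hat j)+4u.$$

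The hypotheses give $\hat j_\circ-\hat j\le g_\circ/16+2u$. With (13), we obtain $\frac38g_\circ\le\frac32g_0+10u$, so $g_\circ\le4g_0+27u$. Therefore

$$J(\hat a)-\hat{\mathcal C}(\hat a_1,\hat a_2)=(j-\hat j)-g_0+\tfrac14\hat g_0\le\tfrac1{16}g_\circ-\tfrac58g_0+\tfrac54u\le3u.$$

For the upper bound, compare with the pair whose two entries both equal $(a^*)^\circ$. ∎

## D Proof of the main results

The excess robust risk of $\hat f$ equals $\mathcal E(\hat a)$ in the penalized problem. In the constrained problem it is at most $\mathcal E(\hat a)+4B/n$, by (2) and Lemma A.2, and $\Lambda\le2\bar\lambda$ on $\mathcal A$. The first three proofs below allow $\varepsilon\ge0$, so they also prove Theorem 3.5(a).

**Proof of Theorem 3.1.** All multipliers are equal, so (9) gives (14) with $L=360\kappa(B+\Lambda s^2)$. Apply Proposition C.2. ∎

**Proof of Theorem 3.2(a).**

*Step 1: the exceptional set.* For $y\in\mathbb R$, let $w(y)=\min_{a\in\mathcal A}\{\lambda y+P\phi_a\}$. This function is concave, with slopes in $I$. So $\Lambda(y)=w'(y+)+\omega$ is nonincreasing, and the measure $\mu=-d\log\Lambda(y)$ has mass at most $\log n$.

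Let $m=2\log(n)/\eta\ge1$. Exclude every point that lies in a nondegenerate compact interval $O$ with $\mu(O)>m|O|/\rho^2$. By the Hardy–Littlewood maximal inequality on the line, the excluded set has measure at most $2\rho^2\mu(\mathbb R)/m\le\eta\rho^2$.

At any remaining $r$, the measure $\mu$ has no atom, so $w$ is differentiable at $r$. The value $\Lambda^*$ associated with $a^*$ therefore equals $\Lambda(r)$, and

$$|\log(\Lambda(y)/\Lambda^*)|\le m|y-r|/\rho^2\qquad\text{for all }y.\tag{15}$$

*Step 2: growth in the multiplier.* Fix $a\in\mathcal A$. Label $\{a,a^*\}$ as $\{a_-,a_+\}$ with $\Lambda_-\le\Lambda_+$, and let $\theta=1-\Lambda_-/\Lambda_+$. For every $r'$, the definition of $w$ gives

$$\mathcal E(a)\ge w(r')-w(r)-\lambda(r'-r)=\int_r^{r'}(\Lambda(y)-\Lambda)\,dy.$$

Choose $|r'-r|=\theta\rho^2/(4m)$, with $r'-r$ of the same sign as $\Lambda^*-\Lambda$. Between $r$ and $r'$, (15) gives $|\Lambda(y)-\Lambda^*|\le\Lambda^*(e^{\theta/4}-1)\le\theta\Lambda_+/2$. Since $|\Lambda^*-\Lambda|=\theta\Lambda_+$ and $r\le2\rho^2$,

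$$\theta^2\Lambda_+r\le16m\,\mathcal E(a).\tag{16}$$

*Step 3: the variance.* By Lemma A.2, $J(f_+,\lambda_++\Lambda_+)\ge J(a^*)$. Thus (10) gives $\operatorname{Var}_P\phi_{a_+}\le CK[\mathcal E(a)+\Lambda_+r]$. Now write

$$\phi_{a_+}-\phi_{a_-}=\theta\phi_{a_+}-\Big(\phi_{a_-}-\frac{\Lambda_-}{\Lambda_+}\phi_{a_+}\Big).$$

By (9) and (16), the variance of this function is at most $CKm\,[\mathcal E(a)+g(a,a^*)]$. This is (14) with $L=CKm$, and Proposition C.2 concludes. ∎

**Proof of Theorem 3.2(b).** Cover the range of $\Lambda$ by $k\le\lceil\log_2n\rceil$ closed intervals, each with endpoint ratio at most $2$. This splits $\mathcal A$ into $k$ blocks. Choose a minimizer of $J$ in each block, and let $a^\circ$ be the one for a block containing $a$.

By (9), the function $\phi_a-(\Lambda/\Lambda^\circ)\phi_{a^\circ}$ has variance at most $C_2K\,g(a,a^\circ)$, for a universal $C_2\ge1$. Apply Lemma C.1 with $L=16C_2K$ and confidence $\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the $k$ references also satisfy

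$$|(\hat P_n-P)\phi_{a^\circ}|\le B\sqrt{\log(4k/\delta)/(2n)}.$$

Since $\Lambda/\Lambda^\circ\le2$, the hypotheses of Proposition C.3 hold on both events, for some $u\le CE_n$. This gives $\mathcal E(\hat a)\le5u$ and $J(\hat a)\le\hat V+4u$.

Finally, (2) gives $\mathcal R_{r'}(\hat f)\le J(\hat a)-\hat\lambda(r-r')$, which proves (4). ∎

**Proof of Theorem 3.5(b).** Proposition B.4 gives (14) with $L=128K_\varepsilon\ge B$. Apply Proposition C.2. ∎

## E Lower bounds

We prove Theorem 3.3. Let $\Phi$ be the standard normal distribution function.

**Construction for (a) and (b).** Work in $\mathbb R^{M+1}$ and set $t=\tau/2\le1/2$. Under $P_j$, for $1\le j\le M$, the coordinate $\xi_0$ is $0$. The other coordinates are independent $N(0,s^2)$, except that $\xi_j$ has mean $-ts$. The losses are

$$f_k(\xi)=f_0(\xi_0)+b\,\Phi(\xi_k/s),\qquad1\le k\le M,$$

where $0\le f_0\le B/2$ and $b\le B/2$ are chosen below. An estimator returns $f_w=\sum_kw_kf_k$ for a probability vector $w$.

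The pairwise Kullback–Leibler divergences of the laws $P_j^{\otimes n}$ equal $nt^2=\frac14\log M$. Apply Fano's inequality to an index drawn from $w$. For some $j$,

$$\mathbb E_jw_j\le\frac{\frac14\log M+\log2}{\log M}\le\frac12.$$

Under $P_j$, for $k\ne j$,

$$P_j\Phi(\xi_k/s)-P_j\Phi(\xi_j/s)=\tfrac12-\Phi(-t/\sqrt2)\ge t/4.$$

The generator separates over coordinates, and $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. Hence, for any $\lambda>0$,

$$\phi_{f_w,\lambda}\ge\phi_{f_0,\lambda}+b\sum_kw_k\Phi(\xi_k/s),\qquad\phi_{f_j,\lambda}\le\phi_{f_0,\lambda}+b\,\Phi(\xi_j/s)+\frac{b^2}{12\lambda s^2}.\tag{17}$$

**(a)** Take $f_0=0$ and $b=\min(B/2,\lambda s^2t)$. By (17), the expected excess risk is at least

$$\frac{bt}8-\frac{b^2}{12\lambda s^2}\ge\frac{bt}{24}.$$

For estimators with values in the class, take $b=B/2$. Then $\phi_{f_k,\lambda}(\xi)=\varphi(\xi_k)$ for a single nondecreasing function $\varphi$. Since $\lambda s^2\ge B$, the maximizer defining $\varphi(x)$ is within distance $s$ of $x$. Translating it shows that $\varphi(x+ts)-\varphi(x)\ge bt\,\Phi'(3)$ for $|x|\le s$.

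Thus every $f_k$ with $k\ne j$ has excess risk at least $c_0Bt$ under $P_j$. Such a loss is returned with probability at least $1/2$.

**(b)** Let $G_0=\bar\lambda\rho/8$, $f_0(x)=\min(G_0|x|,B/2)$ and $b=\min(B/2,\bar\lambda s^2t/16)$. The losses are $G$-Lipschitz, because $G_0\le G/4$ and $b/s\le G/2$.

We have $G_0\sqrt{2r}\le B/2$. Shifting $\xi_0$ by $\sqrt{2r}$ therefore gives

$$\mathcal R_r(f_w)\ge G_0\sqrt{2r}+b\sum_kw_kP_j\Phi(\xi_k/s).$$

The multiplier $\lambda_0=G_0/\sqrt{2r}\ge\bar\lambda/16$ satisfies $\lambda_0r+\phi_{f_0,\lambda_0}(0)\le G_0\sqrt{2r}$. By (2) and (17),

$$\mathcal R_r(f_j)\le G_0\sqrt{2r}+b\,P_j\Phi(\xi_j/s)+bt/12.$$

The expected excess risk is again at least $bt/24$.

**(c)** On $\mathbb R$, let $P_\pm=N(\pm ts,s^2)$, now with $t=1/(4\sqrt n)$. Let $f_1=B\Phi(\cdot/s)$, and write $\mathcal R^\pm$ for the robust risks under $P_\pm$.

Any $Q$ in the ball around $P_-$ has second moment at most $16s^2$, so it gives mass at least $1/2$ to $[-6s,6s]$. Its translate by $2ts$ lies in the ball around $P_+$. Hence

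$$2u:=\mathcal R^+(f_1)-\mathcal R^-(f_1)\ge Bt\,\Phi'(7).$$

Let $f_2$ be the constant $\mathcal R^-(f_1)+u$. The mixture $wf_1+(1-w)f_2$ has excess risk $wu$ under $P_+$ and $(1-w)u$ under $P_-$.

By Pinsker's inequality, $P_+^{\otimes n}$ and $P_-^{\otimes n}$ are within $t\sqrt n=1/4$ in total variation. So $\mathbb E_+w+\mathbb E_-(1-w)\ge3/4$, and one of the two expected excess risks is at least $3u/8\ge c_0B/\sqrt n$. ∎

## F Technical lemma

The following combines standard inequalities, all found in Boucheron et al. (2013).

**Lemma F.1.** *Let $\mathcal H$ be a family of measurable functions with oscillation at most $L$. Suppose its covering numbers $\tilde N(t)$ for $\operatorname{osc}$ are finite, and let $\tilde H(t)=\log(e\tilde N(t)/\delta)$. For each $\gamma>0$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|(\hat P_n-P)h|\le\frac{\operatorname{Var}_Ph}L+C\Big(\frac{L\tilde H(\gamma)}n+\frac1{\sqrt n}\int_0^\gamma\sqrt{\tilde H(t)}\,dt\Big).$$

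*Proof.* Put $x=\tilde H(\gamma)/n$ and $y=n^{-1/2}\int_0^\gamma\sqrt{\tilde H}$. Since $\tilde H$ is nonincreasing, $\gamma\sqrt x\le y$.

Take a $\gamma$-net of $\mathcal H$ of size $\tilde N(\gamma)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every net point $h_0$ satisfies

$$|(\hat P_n-P)h_0|\le C\big(\sqrt{x\operatorname{Var}_Ph_0}+Lx\big).$$

For each $h_0$, consider the differences $h-h_0$, $h\in\mathcal H$, of oscillation at most $\gamma$. By Dudley's bound, the supremum of $|(\hat P_n-P)(h-h_0)|$ over these differences has expectation at most $Cy$. By the bounded differences inequality and a union bound, with probability at least $1-\delta/2$, all these suprema are at most $Cy+C\gamma\sqrt x\le Cy$.

Finally, $\sqrt{\operatorname{Var}_Ph_0}\le\sqrt{\operatorname{Var}_Ph}+\gamma$, and $C\sqrt{x\operatorname{Var}_Ph}\le\operatorname{Var}_P(h)/L+C^2Lx/4$. Combining these bounds proves the lemma. ∎
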